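\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Converting Weighted Samples into Random Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many independent draws from a reweighted distribution can be manufactured, with vanishing total variation error, from $n$ observations $(x_i,w_i)$ whose weights are observed and may be negative. The outcome has a bounded density on $[0,1]^d$, the reweighted density is $\beta$-H\"older and bounded away from zero, and the weights satisfy a conditional moment bound of order $q>1$. First, when $d/(2\beta)+1/(q-1)<1$, we show that the best locally uniform yield per observation is exactly $\E[w]\essinf_x \E[w|x]/\E[w^2|x]$, a local form of Kish's effective sample size. It is approached by a version of rejection sampling whose acceptance probabilities may be negative or exceed one. Second, when validity is required over a H\"older neighborhood with $\beta\le d/2$, ordinary rejection sampling has the best yield, and negative weights make the yield zero. Third, for all $\beta$ and $q$ we find the minimax sample complexity up to a logarithmic factor. Finally, for $\beta>d/2$, we convert a randomized experiment with known assignment probability and no defiers into a full-compliance experiment on the compliers, of optimal size.
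\end{abstract}

\section{Introduction}

Many distributions of interest in econometrics are identified by reweighting. Counterfactual wage distributions are one example (DiNardo, Fortin and Lemieux, 1996). The potential outcome distributions of compliers are another, and there some weights are negative (Imbens and Rubin, 1997; Abadie, 2003). Statistical methods are carried over to such data one at a time. Cattaneo, Jansson and Ma (2024) do so for local regression density estimators and their confidence bands, and Ham, Westling and Doss (2024) for log-concave estimators. The cost of weighting is commonly summarized by the effective sample size $(\sum_i w_i)^2/\sum_i w_i^2$ of Kish (1965), which comes from a variance calculation for a single mean.

This paper asks whether the transfer can be made once, for all methods. Given a random sample $(x_1,w_1),\dots,(x_n,w_n)$, we want to produce $m$ unweighted points whose joint law is close in total variation to that of $m$ independent draws from the reweighted distribution. Any test or confidence set then has, on these points, the size, power and coverage that it has on a true random sample, up to a vanishing error. The largest feasible $m$ is an effective sample size in the literal sense.

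The classical device is rejection sampling. It yields $\E[w]/\esssup w$ draws per observation, and it needs bounded nonnegative weights. We show that more is possible. Throughout, the weights are observed, $x_i$ has a bounded density on $[0,1]^d$, the reweighted density is $\beta$-H\"older and bounded away from zero, and the weights obey a conditional moment bound of order $q\in(1,\infty]$.

Our first main result, in Section \ref{sec:smooth}, is that if $d/(2\beta)+1/(q-1)<1$, then the optimal yield per observation is
\begin{equation}\label{eq:Lambda}
\Lambda=\E[w]\;\essinf_{x}\frac{\E[w|x]}{\E[w^2|x]}.
\end{equation}
Any smaller yield is attained by an explicit procedure, which we call signed thinning. At any larger yield, the worst-case error of every procedure tends to one in every neighborhood of the data generating process. Only the reweighted density has to be smooth. The constant $\Lambda$ is the smallest relative efficiency, across evaluation points, of weighted kernel-type density estimators such as those of Cattaneo, Jansson and Ma (2024). In this sense, no statistical problem loses more from weighting than local density estimation does.

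Our second main result, in Section \ref{sec:rough}, is that the condition on $\beta$ and $q$ is sharp. If validity is required over a H\"older neighborhood with $\beta\le d/2$, the optimal yield is that of rejection sampling, and it is zero as soon as negative weights occur. For every $\beta$ and $q$ we also determine, up to a logarithmic factor, how many observations are needed in the worst case to produce $m$ draws. Section \ref{sec:app} applies the results to experiments with noncompliance. Although compliers cannot in general be recognized, a random sample of their potential outcomes, of size proportional to $n$, can be manufactured when $\beta>d/2$.

Several lines of work are related. Our criterion is the deficiency of Le Cam (1964), which Axelrod et al.\ (2024) use to study the enlargement of a random sample. Hinkins, Oh and Scheuren (1997) extract simple random samples from complex surveys by subsampling. Chatterjee and Diaconis (2018) and Block and Polyanskiy (2023) find the sample sizes needed for importance sampling and for selecting one approximate draw. Bernoulli factories can subtract probabilities (Keane and O'Brien, 1994; Nacu and Peres, 2005). Particle physicists remove negative weights by local averaging (Nachman and Thaler, 2020; Andersen and Maier, 2022), and Nachman and Thaler use the two conditional moments in \eqref{eq:Lambda} to preserve local means and variances.

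The constant \eqref{eq:Lambda} is what the comparison of Gaussian experiments would suggest (Hansen and Torgersen, 1974), and smoothness $1/2$ is the threshold for Gaussian approximation of univariate density experiments (Nussbaum, 1996; Brown and Zhang, 1998). We do not use such approximations, as the joint law of $(x_i,w_i)$ need not be smooth here. The idea of finding an exact signed kernel between two models and keeping its positive part is used by Lou, Bresler and Pananjady (2024) for parametric families. To our knowledge, the signed thinning sampler, the optimal yield \eqref{eq:Lambda} and the thresholds for attaining it are new.

Section \ref{sec:setup} defines the problem and the sampler. Sections \ref{sec:smooth} and \ref{sec:rough} state the results, Section \ref{sec:app} gives applications, and Section \ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Setup}\label{sec:setup}

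Let $(x_i,w_i)$, $1\le i\le n$, be independent with common law $P$ on $\mathcal{X}\times\mathbb{R}$, where $\mathcal{X}=[0,1]^d$. Let $f$ be the density of $x_i$, and put
\[
g(x)=f(x)\E[w_i|x_i=x],\qquad v(x)=f(x)\E[w_i^2|x_i=x].
\]
We call $g$ the weighted density. The target $Q_P$ is the distribution with density $g/\int g$, so the weights need not be normalized. In this notation $\Lambda(P)=(\int g)\essinf(g/v)$.

A sampler is a randomized map from the data to $\mathcal{X}^m$. Write $\mathsf{S}P^n$ for the law of the output of the sampler $\mathsf{S}$. For a class $\cP$ of laws, the smallest attainable error is
\[
\Delta(n,m;\cP)=\inf_{\mathsf{S}}\sup_{P\in\cP}\TV\big(\mathsf{S}P^n,\,Q_P^m\big),
\]
where $\TV$ is the largest difference between the probabilities of an event.

Rejection sampling keeps observation $i$ with probability $p_i=\kappa w_i$, for a constant $\kappa>0$. The number of observations kept in a cell $C$ then has generating function
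\begin{equation}\label{eq:gf}
\prod_{i:\,x_i\in C}\big(1+p_i(z-1)\big)=\sum_{k\ge0}\rho(k)z^k.
\end{equation}
This formula defines coefficients $\rho(k)$ summing to one for all real $p_i$. \emph{Signed thinning} draws a count $k$ with probability proportional to $\max\{\rho(k),0\}$.

The basic sampler takes a subsample of Poisson size and partitions $\mathcal{X}$ into small cubes. In each cube it draws a count by signed thinning and places that many new points uniformly. It then shuffles all points and returns the first $m$. The full sampler, given in Appendix \ref{app:prelim}, also truncates extreme weights, and spends a small fraction of the data on a local polynomial correction of the uniform placement.

\section{Conversion Theory for Smooth Densities}\label{sec:smooth}

We first show that signed thinning is valid at every yield below $\Lambda$, and then that no sampler does better.

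\subsection{Assumptions}

For $\beta>0$ and $k=\lceil\beta\rceil-1$, let $\|g\|_\beta$ be the largest of the supremum norms of the derivatives of order at most $k$ and the $(\beta-k)$-H\"older seminorms of those of order $k$. For $q\in(1,\infty]$ and $L\ge1$, let $\cP(\beta,q,L)$ be the class of laws satisfying the following conditions.

\begin{assumption}\label{ass}
(i) $f\le L$. (ii) $f(x)\E[|w_i|^q|x_i=x]\le L$ almost everywhere if $q<\infty$, and $|w_i|\le L$ if $q=\infty$. (iii) $\|g\|_\beta\le L$ and $g\ge1/L$.
\end{assumption}

Parts (i) and (ii) only bound magnitudes, so $f$ and $v$ may be discontinuous. Part (iii) concerns the target. The results depend on the two indices
\[
s=\frac{d}{2\beta},\qquad r=\frac1{q-1},
\]
with $r=0$ for bounded weights.

\subsection{Asymptotic Validity}

Two identities explain why signed thinning works. First, when the sample size is Poisson, the expectation of \eqref{eq:gf} is $\exp\{(z-1)\E\sum_ip_i\}$. The coefficients $\rho(k)$ are therefore unbiased for the Poisson probabilities that we want, whatever the values of the $p_i$. The only error in the count comes from discarding negative coefficients. Second, for every real $p$,
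\begin{equation}\label{eq:modulus}
\big|1+p(e^{\mathrm{i}u}-1)\big|^2=1-2p(1-p)(1-\cos u).
\end{equation}
The Fourier transform of $\rho$ is thus bounded by $\exp\{-(1-\cos u)\sum_ip_i(1-p_i)\}$, and has Gaussian decay whenever $\sum_ip_i(1-p_i)>0$. This condition reads
\[
\kappa\sum_{i:\,x_i\in C}w_i<\frac{\big(\sum_{i:\,x_i\in C}w_i\big)^2}{\sum_{i:\,x_i\in C}w_i^2},
\]
provided the weights in the cell have a positive sum. In words, we must ask for fewer points than Kish's effective size of the cell. We show that the negative part of $\rho$ is exponentially small when this inequality holds with some slack.

\begin{theorem}[Validity of Signed Thinning]\label{thm:valid}
Suppose $s+r<1$, and let $\varepsilon>0$. There is a signed thinning sampler, depending only on $(d,\beta,q,L,\varepsilon)$, which selects a size $\hat m$ from the data and returns $x_1^*,\dots,x_{\hat m}^*$ such that, uniformly over $P\in\cP(\beta,q,L)$,
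\[
\Prob\big[\hat m\ge(1-\varepsilon)\Lambda(P)n\big]\to1,\qquad
\E\Big[\TV\big(\mathrm{Law}(x_1^*,\dots,x_{\hat m}^*\mid\hat m),\,Q_P^{\hat m}\big)\Big]\to0.
\]
\end{theorem}

For a scalar outcome and bounded weights of either sign, the condition is $\beta>1/2$. By comparison, the usual Hellinger bound justifies only $o(n^{2\beta/(2\beta+d)})$ draws from a rate-optimal density estimate.

\subsection{Efficiency}

A sampler designed for a single law can ignore the data, so optimality must refer to a neighborhood. Let
\[
\cN_\beta(P_0,\delta)=\big\{P:\ |\diff P/\diff P_0-1|\le\delta,\ \ \|g_P-g_{P_0}\|_\beta\le\delta\big\},
\]
and define the optimal yield at $P_0$ as
\[
\mathsf{Y}_\beta(P_0)=\sup\big\{\lambda\ge0:\ \Delta\big(n,\lfloor\lambda n\rfloor;\cN_\beta(P_0,\delta)\big)\to0\text{ for some }\delta>0\big\}.
\]

A weighted kernel estimator of the target density at $x$ has variance proportional to $v(x)/(n(\int g)^2)$. With the same kernel and bandwidth, $m$ random draws give $g(x)/(m\int g)$. Equating the two at the least favorable $x$ suggests $m/n=\Lambda$. The next theorem confirms this.

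\begin{theorem}[Efficiency]\label{thm:eff}
Let $P_0\in\cP(\beta,q,L)$. For every $\delta>0$ and $\lambda>\Lambda(P_0)$,
\[
\Delta\big(n,\lfloor\lambda n\rfloor;\cN_\beta(P_0,\delta)\big)\to1.
\]
If in addition $s+r<1$, then $\mathsf{Y}_\beta(P_0)=\Lambda(P_0)$.
\end{theorem}

When $\E[w^2]<\infty$ we have $\Lambda\le(\E w)^2/\E[w^2]$, with equality if and only if $g/v$ is constant. So, under the conditions of Theorem \ref{thm:valid}, Kish's formula is exact when the weight is independent of the outcome, and it overstates the yield whenever $g/v$ varies.

\section{Conversion Theory for Rough Densities and Heavy Tails}\label{sec:rough}

\subsection{Optimality of Rejection Sampling}

When $\beta\le d/2$, a sample of size proportional to $n$ is sensitive to features of the density on cubes that rarely contain an observation. At that scale an observation has no neighbors with which to share its weight.

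\begin{theorem}[Rough Densities]\label{thm:rough}
Let $\beta\le d/2$ and $P_0\in\cP(\beta,q,L)$. If $w_i\ge0$ almost surely under $P_0$, then
\[
\mathsf{Y}_\beta(P_0)=\frac{\E[w_i]}{\esssup w_i},
\]
which is zero for unbounded weights. If $w_i<0$ with positive probability, then $\mathsf{Y}_\beta(P_0)=0$.
\end{theorem}

The result covers all samplers, including those that create new points. It applies even when $P_0$ itself is smooth, because $\beta$ describes the neighborhood on which the sampler must be valid.

\subsection{Sample Complexity}

We now let $n$ grow faster than $m$. Define
\[
\gamma=\max\Big\{\frac{1+s}{2},\,s\Big\}+\frac r2,\qquad
\gamma_+=\min\Big\{\frac{1+s}{2},\,1\Big\}+\frac r2.
\]

\begin{theorem}[Minimax Sample Complexity]\label{thm:complex}
Let $\beta>0$, $q\in(1,\infty]$, $L\ge3$ and $\cP=\cP(\beta,q,L)$. Let $m\to\infty$ and $n=n(m)$.
\begin{enumerate}
\item If $\Delta(n,m;\cP)\to0$, then $\liminf n/m\ge1$ and $n/m^\gamma\to\infty$.
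\item If $n/m\to\infty$ and $n/(m^\gamma\log m)\to\infty$, then $\Delta(n,m;\cP)\to0$.
\item If $q<\infty$ and $\cP$ is restricted to nonnegative weights, both statements hold with $\gamma_+$ in place of $\gamma$.
\end{enumerate}
\end{theorem}

We have $\gamma<1$ exactly when $s+r<1$, and in that case $\Lambda$ is bounded away from zero on $\cP$. By Theorems \ref{thm:valid} and \ref{thm:complex}, a sample of size proportional to $n$ can be produced uniformly over $\cP$ if and only if
\[
\frac{d}{2\beta}+\frac1{q-1}<1.
\]
A bounded conditional variance of the weights is therefore not enough at any finite smoothness. With bounded signed weights and $\beta\le d/2$, the attainable size is $n^{2\beta/d}$ up to logarithmic factors.

\section{Applications}\label{sec:app}

\subsection{Counterfactual Distributions}

Consider reweighting to a different covariate distribution with nonnegative weights that are known by design. Under the conditions of Theorem \ref{thm:valid}, any procedure that is valid for random samples from $Q_P$ can be applied to the output, including any data-driven choice of its tuning parameters. For example, if the weights are lognormal with log-variance $\sigma^2>0$ and are independent of the outcome under $P_0$, the optimal yield is $e^{-\sigma^2}$ for $\beta>d/2$ and zero for $\beta\le d/2$. Since $\Lambda$ serves all problems at once, a method tailored to one parameter may be more precise than one applied after conversion.

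\subsection{IV Experiments and Compliers}

Consider the model of Imbens and Angrist (1994). The binary instrument $z_i$ has known mean $\pi\in(0,1)$, is independent of compliance types and potential outcomes, and affects the outcome $x_i\in\mathcal{X}$ only through the binary treatment $t_i$. There are no defiers. Compliers, always-takers and never-takers have shares $\pi_c>0$, $\pi_a$ and $\pi_n$.

Assume that the complier potential outcome densities $f_{c,1}$ and $f_{c,0}$ are positive and $\beta$-H\"older on $\mathcal{X}$. Assume also that the observed outcomes of always-takers and never-takers have continuous densities $f_a$ and $f_n$. A neighborhood in this model bounds the changes in the shares, in $f_a$ and $f_n$ in supremum norm, and in $f_{c,1}$ and $f_{c,0}$ in $\|\cdot\|_\beta$.

The weights of Abadie (2003),
\[
w_i^1=\frac{t_i(z_i-\pi)}{\pi(1-\pi)},\qquad w_i^0=\frac{(1-t_i)(\pi-z_i)}{\pi(1-\pi)},
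\]
have weighted densities $\pi_cf_{c,1}$ and $\pi_cf_{c,0}$. For $w_i^1$ we have $v=\pi_cf_{c,1}/\pi+\pi_af_a/(\pi(1-\pi))$, and symmetrically for $w_i^0$. Formula \eqref{eq:Lambda} gives
\[
\Lambda_1=\frac{\pi(1-\pi)\pi_c^2}{(1-\pi)\pi_c+\pi_a\sup(f_a/f_{c,1})},\qquad
\Lambda_0=\frac{\pi(1-\pi)\pi_c^2}{\pi\pi_c+\pi_n\sup(f_n/f_{c,0})}.
\]

\begin{corollary}[Removing Noncompliance]\label{cor:iv}
In this model, consider samplers that use $(x_i,t_i,z_i)_{i\le n}$ to imitate two independent random samples, of sizes $\lfloor\lambda_1n\rfloor$ from $f_{c,1}$ and $\lfloor\lambda_0n\rfloor$ from $f_{c,0}$.
\begin{enumerate}
\item If $\beta>d/2$, $\lambda_1<\Lambda_1$ and $\lambda_0<\Lambda_0$, some sampler has vanishing error uniformly on a neighborhood.
\item If $\lambda_1>\Lambda_1$ or $\lambda_0>\Lambda_0$, the minimax error tends to one on every neighborhood.
\item If $\beta\le d/2$, and $\pi_a\lambda_1>0$ or $\pi_n\lambda_0>0$, the minimax error does not vanish on any neighborhood.
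\end{enumerate}
\end{corollary}

The job training experiment analyzed by Cattaneo, Jansson and Ma (2024) has roughly $\pi=\pi_c=2/3$ and $\pi_a=0$. In a design with these values, $\Lambda_1=4/9$ and $\Lambda_0=8/(36+27\sup(f_n/f_{c,0}))$. Untreated compliers make up $2/9$ of such a sample but cannot be told apart from never-takers. If $f_n=f_{c,0}$, any fraction below $4/7$ of their number can be recovered.

\section{Conclusion}\label{sec:conc}

Under Assumption \ref{ass} with $s+r<1$, a weighted sample is worth $\Lambda n$ random draws to first order, and signed thinning carries out the conversion. The condition $s+r<1$ cannot be weakened over this class.

Three questions remain open. We treat observed weights only, and a root-$n$ error in estimated weights is in general not negligible in total variation when $m$ is proportional to $n$. Theorem \ref{thm:complex} leaves a logarithmic gap. Finally, the constants in our bounds are conservative, and we have not studied the sampler's accuracy at moderate sample sizes.

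\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abadie, A. (2003). Semiparametric instrumental variable estimation of treatment response models. \emph{Journal of Econometrics} 113.
\item Andersen, J. R., and A. Maier (2022). Unbiased elimination of negative weights in Monte Carlo samples. \emph{European Physical Journal C} 82.
\item Assouad, P. (1983). Deux remarques sur l'estimation. \emph{Comptes Rendus de l'Acad\'emie des Sciences} 296.
\item Axelrod, B., S. Garg, Y. Han, V. Sharan and G. Valiant (2024). On the statistical complexity of sample amplification. \emph{Annals of Statistics} 52.
\item Block, A., and Y. Polyanskiy (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. \emph{Conference on Learning Theory}.
\item Brown, L. D., and C.-H. Zhang (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. \emph{Annals of Statistics} 26.
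\item Cattaneo, M. D., M. Jansson and X. Ma (2024). Local regression distribution estimators. \emph{Journal of Econometrics} 240. arXiv:2009.14367.
\item Chatterjee, S., and P. Diaconis (2018). The sample size required in importance sampling. \emph{Annals of Applied Probability} 28.
\item Daniels, H. E. (1954). Saddlepoint approximations in statistics. \emph{Annals of Mathematical Statistics} 25.
\item DiNardo, J., N. M. Fortin and T. Lemieux (1996). Labor market institutions and the distribution of wages, 1973--1992: A semiparametric approach. \emph{Econometrica} 64.
\item Ham, D., T. Westling and C. R. Doss (2024). Doubly robust estimation and inference for a log-concave counterfactual density. arXiv:2403.19917.
\item Hansen, O. H., and E. N. Torgersen (1974). Comparison of linear normal experiments. \emph{Annals of Statistics} 2.
\item Hinkins, S., H. L. Oh and F. Scheuren (1997). Inverse sampling design algorithms. \emph{Survey Methodology} 23.
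\item Imbens, G. W., and J. D. Angrist (1994). Identification and estimation of local average treatment effects. \emph{Econometrica} 62.
\item Imbens, G. W., and D. B. Rubin (1997). Estimating outcome distributions for compliers in instrumental variables models. \emph{Review of Economic Studies} 64.
\item Keane, M. S., and G. L. O'Brien (1994). A Bernoulli factory. \emph{ACM Transactions on Modeling and Computer Simulation} 4.
\item Kish, L. (1965). \emph{Survey Sampling}. Wiley.
\item Le Cam, L. (1964). Sufficiency and approximate sufficiency. \emph{Annals of Mathematical Statistics} 35.
\item Lou, M., G. Bresler and A. Pananjady (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.
\item Nachman, B., and J. Thaler (2020). Neural resampler for Monte Carlo reweighting with preserved uncertainties. \emph{Physical Review D} 102.
\item Nacu, \c{S}., and Y. Peres (2005). Fast simulation of new coins from old. \emph{Annals of Applied Probability} 15.
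\item Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Annals of Statistics} 24.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{list}}

\appendix
\section{Appendix: Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. For $1/h\in\mathbb{N}$, the $h$-grid is the partition of $\mathcal{X}$ into cubes of side $h$. For $T\ge L$, let $w^T=w\I(|w|\le T)$, and define $g_T$ and $v_T$ as $g$ and $v$ with $w^T$ in place of $w$. Assumption \ref{ass} gives
\begin{equation}\label{eq:trunc}
|g_T-g|\le LT^{1-q},\qquad g_T^2/L\le v_T\le L^3T^{(2-q)^+},\qquad f\,\E[|w|\mid x]\le L^2,
\end{equation}
where $T^{1-q}$ is read as zero if $q=\infty$.

\subsection{Preliminary Lemmas}\label{app:prelim}

The first lemma applies the saddlepoint method (Daniels, 1954) to a signed measure.

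\begin{lemma}\label{lem:det}
Let $a,A\ge1$ and $p_1,\dots,p_N\in[-a,a]$. Suppose $\sigma^2=\sum_ip_i(1-p_i)$ satisfies $\sigma^2\ge(1000Aa)^2$ and $\sum_i(|p_i|+p_i^2)\le A\sigma^2$. Then the coefficients of $\prod_i(1+p_i(z-1))=\sum_k\rho(k)z^k$ satisfy
\[
\sum_k\rho(k)^-\le\exp\big\{-\sigma^2/(20000A^2a^2)\big\}.
\]
\end{lemma}

\begin{proof}
For complex $|\zeta|\le1/(4a)$ we have $|p_i(e^\zeta-1)|\le1/3$. On this disc define
\[
\cK(\zeta)=\sum_i\log\big(1+p_i(e^\zeta-1)\big),\qquad p_i(\zeta)=\frac{p_ie^\zeta}{1+p_i(e^\zeta-1)}.
\]
Then $|p_i(\zeta)|\le2|p_i|$, $\cK'=\sum_ip_i(\zeta)$, $\cK''=\sum_ip_i(\zeta)(1-p_i(\zeta))$, and
\[
|\cK'''|=\Big|\sum_ip_i(\zeta)(1-p_i(\zeta))(1-2p_i(\zeta))\Big|\le20aA\sigma^2.
\]
Put $\theta_0=1/(40aA)$. For real $|\theta|\le\theta_0$ it follows that $\sigma^2/2\le\cK''(\theta)\le3\sigma^2/2$. Fourier inversion gives
\begin{equation}\label{eq:inv}
\rho(k)e^{\theta k-\cK(\theta)}=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(u)\diff u,\qquad
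\varphi(u)=e^{-\mathrm{i}ku}\prod_i\big(1+p_i(\theta)(e^{\mathrm{i}u}-1)\big).
\end{equation}
By \eqref{eq:modulus}, $|\varphi(u)|\le\exp\{-\cK''(\theta)(1-\cos u)\}\le\exp(-\sigma^2u^2/\pi^2)$.

Let $\mu=\sum_ip_i$, and suppose $|k-\mu|\le\theta_0\sigma^2/2$. Choose $|\theta|\le\theta_0$ with $\cK'(\theta)=k$. For $|u|\le5/\sigma$, Taylor's theorem gives $\varphi(u)=\exp\{-\cK''(\theta)u^2/2+R(u)\}$ with $|R(u)|\le20aA\sigma^2|u|^3/6\le1/2$. Hence $\mathrm{Re}\,\varphi(u)\ge\frac12\exp(-3\sigma^2u^2/4)$ on this range, which contributes at least $0.47/\sigma$ to $\int\mathrm{Re}\,\varphi$. The range $|u|>5/\sigma$ contributes at most $\pi^2e^{-25/\pi^2}/(5\sigma)<0.16/\sigma$ in absolute value. Thus $\rho(k)>0$.

For $k>\mu+\theta_0\sigma^2/2$, take $\theta=\theta_0/3$ in \eqref{eq:inv}. This gives
\[
|\rho(k)|\le\sigma^{-1}\exp\{3\sigma^2\theta^2/4-\theta(k-\mu)\}.
\]
The sum over these $k$ is at most $2(\theta\sigma)^{-1}e^{-\theta_0^2\sigma^2/12}\le\frac14e^{-\theta_0^2\sigma^2/12}$. The lower tail is bounded in the same way with $\theta=-\theta_0/3$.
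\end{proof}

\begin{lemma}\label{lem:poi}
Let $a,A,n\ge1$, and let $p_1,\dots,p_N$ be a Poisson process on $[-a,a]$ whose intensity $\nu$ has mass at most $n$. Suppose $\tau=\int p(1-p)\diff\nu>0$ and $\int(|p|+p^2)\diff\nu\le A\tau$. Then the count drawn by signed thinning is within
\[
C\sqrt n\exp\{-c\tau/(A^2a^2)\}
\]
of $\Poi(\int p\,\diff\nu)$ in total variation, for absolute constants $c$ and $C$.
\end{lemma}

\begin{proof}
For bounded $\phi$, a Poisson process satisfies $\E\prod_i\phi(p_i)=\exp\int(\phi-1)\diff\nu$. With $\phi(p)=1+p(z-1)$, this shows that $\E\rho$ is the stated Poisson law. The normalized positive part of $\rho$ is at $\ell^1$ distance $2\sum_k\rho(k)^-$ from $\rho$. It therefore suffices to bound $\E\sum_k\rho(k)^-$. We may assume that $\tau/(A^2a^2)$ exceeds a large absolute constant, since the claim is otherwise trivial.

Let $\mathcal{E}$ be the event that $\sum_ip_i(1-p_i)$ and $\sum_i(|p_i|+p_i^2)$ are both within $\tau/2$ of their means. These sums have jumps at most $2a^2$ and variances at most $2a^2A\tau$. Bernstein's inequality gives $\Prob[\mathcal{E}^c]\le4\exp\{-\tau/(19Aa^2)\}$. On $\mathcal{E}$, Lemma \ref{lem:det} applies with $\sigma^2\ge\tau/2$ and with $3A$ in place of $A$.

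Outside $\mathcal{E}$ the coefficients may be very large, but their second moment is controlled. By Parseval's identity, \eqref{eq:modulus} and the product formula,
\[
\E\sum_k\rho(k)^2=\frac1{2\pi}\int_{-\pi}^\pi e^{-2\tau(1-\cos u)}\diff u\le1.
\]
At most $N+1$ coefficients are nonzero, and $\E(N+1)^2\le(n+2)^2$. The Cauchy--Schwarz inequality now gives
\[
\E\Big[\I_{\mathcal{E}^c}\sum_k|\rho(k)|\Big]\le\big(\E[(N+1)\I_{\mathcal{E}^c}]\big)^{1/2}\le(n+2)^{1/2}\,\Prob[\mathcal{E}^c]^{1/4}.\qedhere
\]
\end{proof}

The next lemma writes a high-order approximation of $g$ as a mixture of known densities, at almost no cost in variance.

\begin{lemma}\label{lem:bins}
Let $\varepsilon\in(0,1/6]$. There are $M\in\mathbb{N}$ and $c,C>0$, depending only on $(d,\beta,\varepsilon)$, such that the following holds for every $h$-grid. An observation can be assigned at random to one of at most $Ch^{-d}$ bins, bin $\ell$ having probability $\alpha_\ell\I(x\in C_\ell)$, where $\alpha_\ell\ge c$ and $C_\ell$ is a cube of the $h$-grid or the $(h/M)$-grid. Each bin has a probability density $B_\ell$, and a function $\xi_\ell$ on $C_\ell$ with average $\bar\xi_\ell$, such that:
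\begin{enumerate}
\item[(a)] $\bar\xi_\ell\ge c$, $|\xi_\ell|\le2$ and $\xi_\ell^2\le(1+\varepsilon)\bar\xi_\ell$;
\item[(b)] the operator $\cA u=\sum_\ell\alpha_\ell(\int_{C_\ell}\xi_\ell u)B_\ell$ satisfies $\|\cA u\|_\infty\le C\|u\|_\infty$ and $\|\cA u-u\|_\infty\le Ch^\beta\|u\|_\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi_0=1,\phi_1,\dots,\phi_J$ be an orthonormal basis of the polynomials of degree at most $\lceil\beta\rceil$ on $[0,1]^d$. Choose $D\ge1$ with $\|\phi_j\|_\infty+\sqrt d\,\mathrm{Lip}(\phi_j)\le D$ for all $j$, and put $\Gamma=(1+JD^2)^2$. Choose $\eta=1/M$ so small that $\Gamma\eta<1$ and $(1-\eta)/(1-\Gamma\eta)\le1+\varepsilon$.

Transplant the $\phi_j$ to each cube of the $h$-grid by translation and dilation. Let $\Pi$ be the $L^2$ projection on these piecewise polynomials, and let $\mathsf{E}$ be averaging over the cubes of the $(h/M)$-grid. For $j\ge1$ set
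\[
\chi_j=\frac{\phi_j-(1-\eta)\mathsf{E}\phi_j}{D\eta}.
\]
Then $|\chi_j|\le1$, and $\chi_j$ has mean zero on each cube of the $h$-grid.

Give each observation an independent label. Label $0$ has probability $1-\Gamma\eta$. Its bins are the cubes of the $(h/M)$-grid, with $\xi_\ell=(1-\eta)/(1-\Gamma\eta)$ and $B_\ell$ uniform on $C_\ell$. Each of the labels $(j,\pm)$, $1\le j\le J$, has probability $\Gamma\eta/(2J)$. Its bins are the cubes of the $h$-grid, with
\[
\xi_\ell=(1\pm JD\phi_j)/\Gamma,\qquad B_\ell=h^{-d}(1\pm\chi_j)\I_{C_\ell}.
\]
For these bins $\xi_\ell^2\le1/\Gamma=\bar\xi_\ell$, so (a) holds for all bins.

The bins with label $0$ contribute $(1-\eta)\mathsf{E}u$ to $\cA u$. On a cube where $\Pi u=\sum_ja_j\phi_j$, the other bins contribute
\[
\frac{\eta}{2J}\sum_{j=1}^J\sum_\pm(a_0\pm JDa_j)(1\pm\chi_j)=\eta a_0+D\eta\sum_{j=1}^Ja_j\chi_j=\Pi u-(1-\eta)\mathsf{E}\Pi u.
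\]
Hence $\cA u=\Pi u+(1-\eta)\mathsf{E}(u-\Pi u)$. Part (b) follows because $\Pi$ is bounded in supremum norm and reproduces Taylor polynomials.
\end{proof}

The full sampler has parameters $(\varepsilon,h,T,\kappa,m)$ and proceeds as follows.
\begin{enumerate}
\item Keep the first $\Poi(n')$ observations, where $n'=(1-\varepsilon)n$, and assign them to bins.
\item In bin $\ell$, draw a count by signed thinning with $p_i=\kappa w_i^T\xi_\ell(x_i)$. Draw that many independent points from $B_\ell$.
\item Shuffle all the points and return the first $m$.
\end{enumerate}
If step 1 or step 3 runs out of points, it returns an arbitrary output.

\begin{lemma}\label{lem:finite}
Let $P\in\cP(\beta,q,L)$, $\varepsilon\in(0,1/6]$ and $T\ge L$. Suppose that $1\le m\le(1-3\varepsilon)n\kappa\int g$, and that $\kappa\int_Sv_T\le(1-3\varepsilon)\int_Sg$ for every cube $S$ of the $(h/M)$-grid. Then the error of the sampler is at most
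\[
C\sqrt m\,(h^\beta+T^{1-q})+Ch^{-d}\sqrt n\exp\Big\{-\frac{c\,n\kappa h^d}{1+\kappa^2T^2}\Big\},
\]
where $c$ and $C$ depend only on $(d,\beta,q,L,\varepsilon)$.
\end{lemma}

\begin{proof}
We may assume that $h$ and $T^{1-q}$ are below small constants, since otherwise the first term exceeds one. Step 1 fails with probability at most $e^{-cn}$, which the second term absorbs. We may thus treat the retained data as a Poisson process. The values $p_i$ in different bins then form independent Poisson processes, with intensities $\nu_\ell$.

Put $m_\ell=n'\kappa\alpha_\ell\bar\xi_\ell\int_{C_\ell}g$, which is of exact order $n\kappa h^d$. On $C_\ell$, the function $g_T$ differs from the average of $g$ by at most $C(h^{\beta\wedge1}+T^{1-q})$. Lemma \ref{lem:bins}(a) therefore gives
\begin{align*}
\int p\,\diff\nu_\ell&=n'\kappa\alpha_\ell\int_{C_\ell}\xi_\ell g_T\ge(1-\varepsilon)m_\ell,\\
\int p^2\diff\nu_\ell&=n'\kappa^2\alpha_\ell\int_{C_\ell}\xi_\ell^2v_T\le(1+\varepsilon)(1-3\varepsilon)m_\ell\le(1-2\varepsilon)m_\ell.
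\end{align*}
Also $\int|p|\diff\nu_\ell\le Cm_\ell$ by \eqref{eq:trunc}. So Lemma \ref{lem:poi} applies with $\tau\ge\varepsilon m_\ell$, bounded $A$, and $a=\max\{1,2\kappa T\}$.

Summing over bins, we may replace all counts by independent $\Poi(\int p\,\diff\nu_\ell)$ variables, at a cost bounded by the second term. The pooled points then form a Poisson process with intensity $n'\kappa\cA g_T$, and $\|\cA g_T-g\|_\infty\le C(h^\beta+T^{1-q})$. Their expected number is at least $(1-2\varepsilon)n\kappa\int g$, so step 3 fails with probability at most $e^{-cn\kappa}$, which is again absorbed.

Given their number, the shuffled points are independent with density $\cA g_T/\int\cA g_T$. As $g\ge1/L$, the Kullback--Leibler divergence of this density from $Q_P$ is at most $C(h^\beta+T^{1-q})^2$. Pinsker's inequality for $m$ draws gives the first term.
\end{proof}

The last lemma is the basis of Section \ref{sec:rough}. It uses a hypercube of perturbations, as in Assouad (1983), and bounds how strongly any output can be correlated with the vertex. For a signed measure $\mu$ on $\mathcal{X}\times\mathbb{R}$, its weighted density is the density of $S\mapsto\int w\I(x\in S)\diff\mu$.

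Fix a smooth probability density $\psi$ with compact support in $(0,1)^d$. Given cubes $C_1,\dots,C_N$ of the $h$-grid and a height $b>0$, let $\psi_j$ be $b\psi$ transplanted to $C_j$. Then
\begin{equation}\label{eq:bumps}
\int\psi_j=bh^d,\qquad\Big\|\sum_j\theta_j\psi_j\Big\|_\beta\le Cbh^{-\beta}\quad\text{for all }\theta\in\{0,1\}^N.
\end{equation}

\begin{lemma}\label{lem:cube}
Let $m\to\infty$, with $h\to0$, $\liminf Nh^d>0$, and $mb^2$ tending to a positive finite limit. Let $\mu$, which may depend on $m$, be a finite measure with weighted density $g_0\in[1/L,L]$. Let $u_j(x,w)$ vanish for $x\notin C_j$, with $|u_j|\le1/2$, and suppose $u_j\mu$ has weighted density $\psi_j$. Put
\[
\mu_\theta=\Big(1+\sum_j\theta_ju_j\Big)\mu,\qquad g_\theta=g_0+\sum_j\theta_j\psi_j,\qquad U_\pm=\frac{\max_j\int u_j^\pm\diff\mu}{bh^d},
\]
and let $Q_\theta$ have density proportional to $g_\theta$. Suppose a randomized map turns a Poisson process of intensity $n\mu_\theta$ into $m$ points, with total variation distance from $Q_\theta^m$ tending to zero on average over $\theta\in\{0,1\}^N$. Then
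\[
n\Big(U_++U_-\min\Big\{1,\frac mN\Big\}\Big)\ge(1-o(1))\frac{m\,\omega}{\int g_0},\qquad
\omega=\max\Big\{1-Cmh^d,\ \frac{c}{\sqrt{1+mh^d}}\Big\},
\]
where $c$ and $C$ depend only on $L$.
\end{lemma}

\begin{proof}
Let $\theta$ be uniform, $m'=m-m^{2/3}$ and $G=\E\int g_\theta=\int g_0+o(1)$. Keep the first $\min\{\Poi(m'),m\}$ output points, and let $Y_j$ be the number in $C_j$. Up to an error $o(1)$, the points kept form a Poisson process with intensity $m'g_\theta/\int g_\theta$. Replacing $\int g_\theta$ by $G$ costs on average at most $C\sqrt m\,\E|\int g_\theta-G|\le C\sqrt m\,bh^{d/2}=o(1)$.

The joint law of $(\theta,Y)$ is therefore within $o(1)$ of an ideal law, under which the pairs $(\theta_j,Y_j)$ are independent and
\[
Y_j\mid\theta_j\sim\Poi(y_j+\theta_jy'),\qquad y_j=\frac{m'}G\int_{C_j}g_0,\qquad y'=\frac{m'bh^d}G.
\]
We compare the statistic $Z=\sum_j(2\theta_j-1)\I(Y_j>y_j)$ under the two laws.

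\emph{Ideal law.} The mean of $Z$ is
\[
R=\frac12\sum_j\int_{y_j}^{y_j+y'}\Prob\big[\Poi(y)=\lfloor y_j\rfloor\big]\diff y.
\]
Here $y_j\asymp mh^d$ and $y'=o(\sqrt{1+y_j})$, so Stirling's formula bounds the integrand below by $c(1+mh^d)^{-1/2}$. Also $y_j+y'\le2L^2mh^d$ eventually. If this bound is less than one, the integrand is $e^{-y}\ge1-2L^2mh^d$. Hence $R\ge Ny'\omega/2$. In particular $R^2\ge c'\min\{m,N\}$ for some $c'>0$ not depending on $m$. The variance of $Z$ is at most $\sum_j\Prob[Y_j\ge1]\le2\min\{m,N\}$.

\emph{Actual law.} Given the input points $(x_i,w_i)$ and the output, the $\theta_j$ are independent. The conditional mean of $2\theta_j-1$ is $\tanh(l_j/2)\le l_j^+/2$, where the log likelihood ratio satisfies
\[
l_j=\sum_i\log\big(1+u_j(x_i,w_i)\big)-n\int u_j\diff\mu\le\sum_iu_j^+(x_i,w_i)+nbh^dU_-.
\]
At most $\min\{m,N\}$ indicators in $Z$ are nonzero. Let $W$ be $Z$ minus its conditional mean. Then $\E W=0$, $\E W^2\le\min\{m,N\}$, and $Z\le V+W$, where
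\[
V=\frac12\sum_{j}\sum_iu_j^+(x_i,w_i)+\frac12\min\{m,N\}\,nbh^dU_-\ge0.
\]

\emph{Comparison.} Fix $K>1$ and let $Z_K$ be $Z$ clipped to $[-KR,KR]$. Under the actual law $Z_K\le V+\max\{W,-KR\}$, so
\[
\E Z_K\le\E V+\E W^2/(KR)\le\E V+R/(c'K).
\]
Under the ideal law,
\[
\E Z_K\ge R-\E(Z-KR)^+\ge R-2R/(c'(K-1)).
\]
The two expectations differ by $o(R)$. Since $K$ is arbitrary, $\E V\ge(1-o(1))R$. The claim follows from $R\ge Ny'\omega/2$ and $\E V\le\frac12Nbh^dn(U_++U_-\min\{1,m/N\})$.
\end{proof}

Suppose that $n\to\infty$ and that every $\mu_\theta$ has mass $1+o(1)$, uniformly in $\theta$. For a suitable sequence $n''=(1+o(1))n$, a Poisson process with intensity $n''\mu_\theta$ has at least $n$ points with probability tending to one. The conclusion of Lemma \ref{lem:cube} then holds whenever $\Delta(n,m;\cP)\to0$ for a class $\cP$ containing all the normalized $\mu_\theta$.

\subsection{Proof of Theorem \ref{thm:valid}}

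It suffices to prove the claim with $10\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1/10$. Choose $\iota>0$ with $(1+\iota)(s+r)<1$, and set
\[
1/h=\lceil n^{(1+\iota)/(2\beta)}\rceil,\qquad T=\max\{L,n^{(1+\iota)r/2}\}.
\]
Then $\sqrt n(h^\beta+T^{1-q})\to0$, and $nh^d/T^2$ grows like a positive power of $n$. Since $q>2$, \eqref{eq:trunc} gives $c\le v_T\le v\le C$ for large $n$. In particular $\Lambda(P)\ge c$.

Use the first $n_1=\lceil\varepsilon n\rceil$ observations as a pilot sample. For each cube $S$ of the $(h/M)$-grid, let $\hat g_S$ and $\hat v_S$ be the pilot averages of $w_i^T\I(x_i\in S)$ and $(w_i^T)^2\I(x_i\in S)$. The summands are bounded by $T^2$ and have variances at most $CT^2h^d$. By Bernstein's inequality and a union bound,
\[
\max_S\Big|\frac{\hat g_S}{\int_Sg}-1\Big|+\max_S\Big|\frac{\hat v_S}{\int_Sv_T}-1\Big|\to_{\Prob}0,
\]
uniformly in $P$. If some $\hat g_S\le0$, set $\hat m=0$. Otherwise put
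\[
\hat\kappa=(1-4\varepsilon)\min_S\frac{\hat g_S}{\hat v_S},\qquad
\hat m=\Big\lfloor(1-4\varepsilon)(n-n_1)\hat\kappa\sum_S\hat g_S\Big\rfloor,
\]
and run the sampler with parameters $(\varepsilon,h,T,\hat\kappa,\hat m)$ on the other $n-n_1$ observations.

With probability tending to one, the hypotheses of Lemma \ref{lem:finite} hold, $c\le\hat\kappa\le C$, and $\hat m\le Cn$. On that event the error conditional on the pilot sample tends to zero uniformly. By convexity of total variation, so does the expected error conditional on $\hat m$. Finally, $\int_Sg/\int_Sv_T\ge\essinf(g/v)$ for every $S$, and $(1-4\varepsilon)^2(1-\varepsilon)\ge1-9\varepsilon$. Hence $\hat m\ge(1-10\varepsilon)\Lambda(P)n$ with probability tending to one.\qed

\subsection{Proof of Theorem \ref{thm:eff}}

Let $g$ and $v$ refer to $P_0$, and put $G=\int g$ and $m=\lfloor\lambda n\rfloor$. Since $v_T\uparrow v$ and $\lambda>\Lambda(P_0)$, we can fix $T$ and $\varrho>1$ such that $v_T$ is bounded away from zero and
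\[
S=\{x:\ \lambda/(Gg(x))>\varrho/v_T(x)\}
\]
has positive measure. Fix $K\in\mathbb{N}$ and take $K$ disjoint open cubes, each meeting $S$ in positive measure.

In each cube there is a nonzero $L^2$ function supported in $S$ and orthogonal to $1$ and $g_T/v_T$. Smooth functions with compact support in the cube that satisfy finitely many orthogonality constraints are dense among the $L^2$ functions on the cube that satisfy them. So the $j$th cube supports a smooth $\phi_j$ with
\[
\int\phi_j=0,\qquad\int\frac{\phi_jg_T}{v_T}=0,\qquad\int\frac{\phi_j^2}{v_T}=1,\qquad I_j:=\frac\lambda G\int\frac{\phi_j^2}g>\varrho.
\]

The functions $u_j=w^T\phi_j(x)/v_T(x)$ are bounded, centered and orthonormal under $P_0$. For $\theta\in\mathbb{R}^K$ let $\diff P_\theta=(1+n^{-1/2}\sum_j\theta_ju_j)\diff P_0$. Its weighted density is $g+n^{-1/2}\sum_j\theta_j\phi_j$, so $P_\theta\in\cN_\beta(P_0,\delta)$ for each fixed $\theta$ and large $n$. The family is differentiable in quadratic mean at $P_0$, with identity information matrix. Define
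\[
\hat\theta_j=\frac{\lambda\sqrt n}{mI_j}\sum_{i=1}^m\frac{\phi_j(x_i^*)}{g(x_i^*)}.
\]
If the $x_i^*$ are independent draws from $Q_{P_\theta}$, then $\hat\theta$ is unbiased and $\hat\theta-\theta$ is asymptotically normal with covariance $\mathrm{diag}(1/I_j)$. In that case
\[
\limsup_n\Prob\big[|\hat\theta-\theta|^2>K/\sqrt\varrho\big]\le\Prob\big[\chi_K^2>K\sqrt\varrho\big].
\]

If instead the $x_i^*$ come from any sequence of samplers, $\hat\theta$ is a randomized estimator based on $P_\theta^n$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11), applied with an independent randomizer appended to each observation, gives
\[
\sup_{F\text{ finite}}\liminf_n\max_{\theta\in F}\Prob\big[|\hat\theta-\theta|^2>K/\sqrt\varrho\big]\ge\Prob\big[\chi_K^2>K/\sqrt\varrho\big].
\]
Therefore $\liminf_n\Delta\ge\Prob[K/\sqrt\varrho<\chi_K^2\le K\sqrt\varrho]$, and the right side tends to one as $K\to\infty$.

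For the last claim, $\cN_\beta(P_0,\delta)\subset\cP(\beta,q,2L)$ for small $\delta$, and $\Lambda(P)\ge(1-\delta L)^2\Lambda(P_0)/(1+\delta)$ on this set. For $\lambda<\Lambda(P_0)$, apply Theorem \ref{thm:valid} with small $\delta$ and $\varepsilon$, and keep the first $\lfloor\lambda n\rfloor$ points.\qed

\subsection{Proof of Theorem \ref{thm:rough}}

If $0\le w\le\bar w=\esssup w<\infty$ under $P_0$, the same bounds hold on $\cN_\beta(P_0,\delta)$. Accepting observation $i$ with probability $w_i/\bar w$ gives exact draws at an acceptance rate of at least $(1-\delta)\E[w]/\bar w$. This proves that the stated yield is attainable.

Conversely, suppose $\Delta(n,m;\cN_\beta(P_0,\delta))\to0$, where $m=\lfloor\lambda n\rfloor$ and $\lambda>0$. Let $I$ be a compact interval not containing zero with $P_0[w\in I]>0$, and let $w_*=\min_{w\in I}|w|$. Put $e(x)=f(x)\E[w\I(w\in I)|x]$. For some $c>0$, the set $S=\{|e|\ge c\}$ has positive measure.

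Fix $a>0$ and choose $h$ with $mh^d\to a$. The averages of $\I_S$ over the $h$-grid converge to $\I_S$ in $L^1$. We can therefore choose grid cubes $C_1,\dots,C_N$ with
\[
\liminf Nh^d\ge|S|,\qquad\max_j|C_j\setminus S|/h^d\to0.
\]
Take $\mu=P_0$, $b=c_0h^{d/2}$, and
\[
u_j(x,w)=\psi_j(x)\Big\{\frac{\I(x\in S,\ w\in I)}{e(x)}+\frac{\I(x\notin S)}{g(x)}\Big\}.
\]
Then $|u_j|\le Cb$, the weighted density of $u_j\mu$ is $\psi_j$, and $mb^2\to c_0^2a$. Since $\beta\le d/2$, we have $bh^{-\beta}\le c_0$. By \eqref{eq:bumps}, all the normalized $\mu_\theta$ lie in $\cN_\beta(P_0,\delta)$ if $c_0$ is small and $n$ is large. Lemma \ref{lem:cube} gives
\[
\frac{\lambda(1-Ca)}{\E[w]}\le\limsup\Big(U_++\frac{a}{|S|}U_-\Big).
\]

If $I\subset(0,\infty)$, then $U_-=0$ and $U_+\le1/w_*+o(1)$. Letting $a\to0$ gives $\lambda\le\E[w]/w_*$, and $w_*$ can be taken arbitrarily close to $\esssup w$, or arbitrarily large if the weights are unbounded. If $I\subset(-\infty,0)$, then $U_+=o(1)$ and $U_-\le1/w_*$. Letting $a\to0$ contradicts $\lambda>0$.\qed

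\subsection{Proof of Theorem \ref{thm:complex}}

\subsubsection*{Part 1}

The law with uniform $x$ and $w=1$ has $\Lambda=1$, and a small neighborhood of it lies in $\cP$. The error $\Delta$ is nonincreasing in $n$ and nondecreasing in $m$. So Theorem \ref{thm:eff} gives $\liminf n/m\ge1$.

Fix $K\ge1$. Let $1/h=\lceil Km^{1/(2\beta)}\rceil$, and use all $N=h^{-d}\ge K^dm^s$ cubes. Let $b=c_0h^\beta$, where $c_0$ does not depend on $K$ and makes the norm in \eqref{eq:bumps} at most $1/2$. Put $b_1=2b\|\psi\|_\infty$ and $T=b_1^{-r}$, so that $T\ge cK^{\beta r}m^{r/2}$.

Under $\mu$, let $x$ be uniform and independent of $w$, where $w=-T$ with probability $b_1/T$ and $w=1$ otherwise. Set
\[
u_j=-\psi_j(x)\I(w=-T)/b_1.
\]
Then $|u_j|\le1/2$, the weighted density of $u_j\mu$ is $\psi_j$, and $g_0$ is a constant tending to one. For $q<\infty$ the value $-T$ contributes $b_1T^{q-1}=1$ to the $q$th moment under $\mu$. For $q=\infty$ we have $|w|=1$. Thus the normalized $\mu_\theta$ eventually lie in $\cP$.

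Here $U_+=0$ and $U_-=1/T$. Lemma \ref{lem:cube} gives $(n/T)\min\{1,m/N\}\ge cm(1+m/N)^{-1/2}$ for large $m$, so
\[
n\ge cT\max\{\sqrt{mN},N\}\ge cK^{d/2}m^\gamma.
\]
The constant does not depend on $K$, which is arbitrary.

\subsubsection*{Part 2}

After discarding observations, we may assume $n\le m^{\gamma+2}$. Let $K=K_m\to\infty$ sufficiently slowly, and apply Lemma \ref{lem:finite} with
\[
\varepsilon=1/6,\qquad1/h=\lceil Km^{1/(2\beta)}\rceil,\qquad T=Km^{r/2},\qquad\kappa=\max\{2Lm/n,\ 1/T\}.
\]
The size condition holds because $\int g\ge1/L$. By \eqref{eq:trunc}, the variance condition holds eventually if $\kappa T^{(2-q)^+}\to0$. For $q\ge2$ this is immediate. For $q<2$ it follows from $T^{1-q}\to0$ and $(m/n)T^{2-q}=K^{2-q}m^{(1+r)/2}/n\to0$.

The first error term is at most $C(K^{-\beta}+K^{1-q})\to0$. For the second, $\kappa T\ge1$ gives
\[
\frac{n\kappa h^d}{1+\kappa^2T^2}\ge\frac{nh^d}{2\kappa T^2}\ge cK^{-d-2}\min\Big\{\frac{n^2}{m^{1+s+r}},\ \frac n{m^{s+r/2}}\Big\}.
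\]
This grows faster than $\log m$, while $h^{-d}\sqrt n$ grows at most polynomially in $m$.

\subsubsection*{Part 3}

For necessity, repeat Part 1 with $+T$ in place of $-T$ and $u_j=\psi_j(x)\I(w=T)/b_1$. The quantity in Assumption \ref{ass}(ii) is at most $5/2+o(1)$. Now $U_+=1/T$ and $U_-=0$, so
\[
n\ge cT\min\{\sqrt{mN},m\}\ge cK^{\beta r}m^{\gamma_+}.
\]
As $r>0$ and $K$ is arbitrary, $n/m^{\gamma_+}\to\infty$.

For sufficiency, Part 2 covers $s\le1$, where $\gamma_+=\gamma$. For $s>1$, accept observation $i$ with probability $w_i^T/T$, where $T=Km^{r/2}$ and $K\to\infty$ slowly. Since $n/(mT)\to\infty$, at least $m$ points are accepted with probability tending to one. They are independent with density $g_T/\int g_T$. By Pinsker's inequality, the remaining error is at most $C\sqrt m\,T^{1-q}\to0$.\qed

\subsection{Proof of Corollary \ref{cor:iv}}

\subsubsection*{Part 1}

On a small neighborhood, the laws of $(x_i,w_i^1)$ and $(x_i,w_i^0)$ lie in a common class $\cP(\beta,\infty,L)$, and their yields exceed $\lambda_1$ and $\lambda_0$ by a fixed margin. Run the two samplers of Theorem \ref{thm:valid} with the same pilot sample and the same Poisson subsample, and with all other randomization independent. An observation with zero weight contributes the factor one to \eqref{eq:gf}. The two samplers therefore use the treated and the untreated parts of a Poisson process, which are independent. Given the pilot sample, their errors add.

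\subsubsection*{Part 2}

By symmetry, consider the treated arm. In the proof of Theorem \ref{thm:eff}, take $T\ge\sup|w_i^1|$ and impose the additional linear constraint $\E[z_iu_j]=0$ on each $\phi_j$. Multiply the law of $(x_i,t_i,z_i)$ by $1+n^{-1/2}\sum_j\theta_ju_j$. This leaves unchanged the law of $(t_i,z_i)$ and that of the untreated observations. It multiplies $\pi_af_a$ by a continuous factor $1+O(n^{-1/2})$, and adds $n^{-1/2}\sum_j\theta_j\phi_j$ to $\pi_cf_{c,1}$. The perturbed laws belong to the model and eventually to any given neighborhood. The rest of that proof is unchanged.

\subsubsection*{Part 3}

By symmetry, suppose $\pi_a\lambda_1>0$, and assume that the error vanishes. Let $m=\lfloor\lambda_1n\rfloor$, $mh^d\to a>0$ and $b=c_0h^{d/2}$. Let $C_1,\dots,C_N$ be the grid cubes inside a fixed cube $S$ on which $f_a$ is bounded away from zero.

Given $\theta$, turn always-takers with treated outcome subdensity $\sum_j\theta_j\psi_j$ into compliers, and give them untreated outcome density $f_{c,0}$. For small $c_0$ and large $n$, these laws lie in the neighborhood. The observations with $z_i=1$ are unaffected. The subdensity on $\{t_i=1,z_i=0\}$ is multiplied by $1+\sum_j\theta_ju_j$, with $u_j=-\psi_j/(\pi_af_a)$. The subdensity on $\{t_i=0,z_i=0\}$ gains $(1-\pi)bh^d(\sum_j\theta_j)f_{c,0}$.

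Pass to a Poisson sample of mean size $(1+o(1))n$. Replacing $\sum_j\theta_j$ by $N/2$ in the last subdensity changes the law of the data by $O(\sqrt n\,bh^d\sqrt N)=o(1)$ on average, by the Hellinger bound for Poisson processes. The untreated observations can thus be simulated without knowledge of $\theta$. Lemma \ref{lem:cube} now applies with $\mu$ the law of $(x_i,w_i^1)$ restricted to $t_i=1$, for which $U_+=0$ and $U_-=1-\pi$. It gives $\lambda_1(1-Ca)/\pi_c\le a/|S|$, which is false for small $a$.\qed

\end{document}
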